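# How Many Masks Does Constrained Group Testing Need? The Asymptotic Rate at Large Fractionation Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

In mask-based constrained group testing, each test is a union of intersections of at most $s$ masks, and each mask represents a fractionation process. We ask how many masks are needed to identify up to $k$ active compounds among $n$, with no limit on the number of tests. We let $n\to\infty$ with $k$ and $s$ fixed, and then let $k$ grow. When $s/\sqrt{\ln k\ln\ln k}\to\infty$, the answer is $(1+o(1))\ln n/C(k^{-1/s})$, where $C$ is the capacity of the Z-channel. This formula fails when $2\le s=O(\sqrt{\ln k})$. For fixed $s\ge2$, we show that i.i.d. Bernoulli masks of the best density need $k^{1/(s-1)}\ln n$ masks, and that every mask set needs at least $k^{2/(2s-1)}\ln n$, both up to factors polylogarithmic in $k$.

## 1 Introduction

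We study the number of separation processes needed to find the active compounds in a solution. There are $n$ compounds, at most $k$ of which are active, and a test on a sub-solution reports whether it contains an active compound. Quint, Scott, Vinodchandran and Worley [17] observed that a chemist cannot prepare arbitrary sub-solutions. In their model, each available fractionation process is a *mask*, which records the compounds that it retains. At most $s=s_\cap$ processes may be applied in series, and at most $s_\cup$ of the resulting fractions may be mixed. We call $s$ the *depth*.

**Our Motivation and a New Question.** The analysis in [17] concentrates on the number of tests. The masks are a separate resource, because each needs its own chemical process. At depth one, the question of how many are needed is classical, and the answer is about $k^2\ln n$. At unlimited depth, about $\log_2 n$ masks suffice. Each fractionation degrades the sample, so one would like to know how many masks a given depth saves.

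**Resolving Mask Sets.** Let $M$ be an $\ell\times n$ Boolean matrix whose rows are the masks. Let $S_x\subseteq[\ell]$ be the set of masks that retain compound $x$. We call $M$ *$(k,s)$-resolving* if, for every $x$ and every nonempty set $Y$ of at most $k$ other compounds, there is a set $T$ such that
$$T\subseteq S_x,\qquad |T|\le s,\qquad T\not\subseteq S_y\ \text{ for all }y\in Y.$$
The intersection of the masks in $T$ then retains $x$ and removes all of $Y$.

This condition suffices to identify up to $k$ active compounds non-adaptively. If it fails, then $Y$ and $Y\cup\{x\}$ give the same result on every permitted test. It is therefore necessary for identifying up to $k+1$ active compounds, even adaptively and with any $s_\cup$. The difference between $k$ and $k+1$ does not affect our asymptotic results.

Let $L(n,k,s)$ be the least number of rows of such a matrix. As is usual for superimposed codes, we study the rates
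$$\underline R_s(k)=\liminf_{n\to\infty}\frac{\ln n}{L(n,k,s)},\qquad \overline R_s(k)=\limsup_{n\to\infty}\frac{\ln n}{L(n,k,s)}.$$

**Our Results.** Put
$$C(\alpha)=\ln\left(1+\alpha(1-\alpha)^{(1-\alpha)/\alpha}\right),\qquad C(1)=\ln 2.$$
Our main result (Theorem 4.3) is that both rates equal $(1+o(1))\,C(k^{-1/s})$ whenever
$$k\to\infty\quad\text{and}\quad \frac{s}{\sqrt{\ln k\,\ln\ln k}}\to\infty.\tag{1.1}$$
Table 1 gives some cases. The range (1.1) is best possible up to the factor $\sqrt{\ln\ln k}$, since we also show that the formula fails for $2\le s=O(\sqrt{\ln k})$.

**Table 1:** The optimal number of masks, up to a factor $1+o(1)$, as $n\to\infty$ and then $k\to\infty$.

| Depth $s$ | Masks |
|---|---|
| $\sqrt{\ln k\ln\ln k}\ll s\ll\ln k$ | $e\,k^{1/s}\ln n$ |
| $s\sim\log_2k$ | $\log_{5/4}n\approx3.11\log_2n$ |
| $s\gg\ln k$ | $\log_2n$ |

For fixed $s\ge2$, we settle the Bernoulli model of [17] up to factors polylogarithmic in $k$. With the best density, its threshold is $k^{1/(s-1)}\ln n$ masks (Theorem 5.1). For arbitrary masks we prove a lower bound with exponent $2/(2s-1)$ (Theorem 4.2), so a gap remains at fixed depth. Finally, if every separation yields $q$ usable fractions, with $q$ fixed, then under (1.1) the optimal number of separations is $(1+o(1))k^{1/s}\log_qn$ (Theorem 5.2).

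These results concern very large $n$. Our analysis of the constructions needs $\ln n$ to be at least exponential in $k$. The constructions use $O(\ln n)$ tests, but the constant is exponential in $k$ and $s$.

Section 2 reviews earlier work, and Section 3 gives the algorithms. Section 4 proves the main result. Section 5 treats the two specific mask models, and Section 6 lists what remains open.

## 2 Background and Related Work

Group testing goes back to Dorfman [6]. The $(k,1)$-resolving matrices are the superimposed codes of Kautz and Singleton [14], also called $k$-cover-free families [9] or $k$-union-free matrices [17]. Their rate is at least of order $k^{-2}$. We use the following bound of D'yachkov and Rykov [7]; see also [11, 18].

**Cover-free bound.** *There is an absolute constant $c_0$ with the following property. For fixed $k\ge2$, a family of subsets of $[\ell]$ in which no member is covered by at most $k$ others has at most $\exp((c_0k^{-2}\ln k+o(1))\ell)$ members.*

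Other work restricts tests by a graph [4], by sparsity [13], or by geometry [1]. For the mask model, Theorem 4.1 of [17] states a sufficient number of Bernoulli masks. Its hypotheses force the mask density below $s/k$, so it asks for more than $(k/s)\ln n$ masks. The pairwise-overlap method of [14], applied to a Gilbert–Varshamov code, leads to the exponent $2/s$. We reach the exponent $1/s$ by using the joint distribution of all $k+1$ columns.

Let $h$ be the binary entropy function, with natural logarithms. The Z-channel sends $0$ to $0$, and sends $1$ to $1$ with probability $\alpha$. With input $\mathrm{Ber}(p)$, its mutual information is
$$C_p(\alpha)=h(\alpha p)-p\,h(\alpha).$$
This function arises in the own-subset counting bounds for cover-free families [7, 9], and our converse builds on that argument. For ordinary cover-free families with large $k$, own-subset counting alone is far from tight. Our main contribution is a construction that meets it at large depth.

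If $x$ cannot be separated from $Y$, the masks retaining $x$ cut out an $s$-wise intersecting family on $Y$. Symmetric and regular families of this kind are studied in [3, 8, 10]. A construction of Riordan recorded in [8] suggested the exponent $1/(s-1)$. Our families need not be symmetric or regular, and we use none of those results.

We borrow two ideas from information theory. One is the entropy form of the Brascamp–Lieb inequality, together with its tensorization [2, 15]. The other is to control dependence by revealing a random subset of variables [16].

We write $D(\cdot\|\cdot)$ for relative entropy and $\mathcal I(\cdot\,;\cdot)$ for mutual information. We use these standard facts about types [5].

- We have $e^{\ell h(w/\ell)}/(\ell+1)\le\binom\ell w\le e^{\ell h(w/\ell)}$.
- Sequences of length $\ell$ over $d$ symbols have at most $(\ell+1)^d$ types.
- Given one sequence, at most $e^{\ell H(B\mid X)}$ sequences have a prescribed joint type $(X,B)$ with it.
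- For $w$ independent samples from a law $\mu$ on $d$ symbols, the empirical law has divergence greater than $r$ from $\mu$ with probability at most $(w+1)^de^{-wr}$.

We also need some properties of $C_p$. Mutual information is convex in the channel and $C_p(0)=0$, so $C_p(\alpha)/\alpha$ is nondecreasing. Differentiating in $p$ gives $\max_pC_p(\alpha)=C(\alpha)$, attained at
$$p^*(\alpha)=\frac1{\alpha+(1-\alpha)^{-(1-\alpha)/\alpha}}\le\frac1{\alpha+e^{1-\alpha}}\le\frac12 .$$
The ratio $C(\alpha)/\alpha$ increases continuously from $1/e$ to $\ln2$. In particular, $\alpha'/\alpha\to1$ implies $C(\alpha')/C(\alpha)\to1$.

## 3 Generation and Recovery Algorithms

Algorithm 1 draws columns of constant weight. It discards any column that is too dependent on a small set of others.

> **Algorithm 1 (masks).** Input: $n$, $k$, a density $p\le1/2$, and numbers $0<R<r$.
>
> 1. Put $\ell=\lceil(\ln n)/R\rceil$, $w=\lfloor p\ell\rfloor$ and $p'=w/\ell$.
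> 2. Draw independent uniform $w$-subsets $S_1,\dots,S_{2n}$ of $[\ell]$.
> 3. For each $x$, let $i$ be uniform in $[\ell]$, and put $X=\mathbf 1[i\in S_x]$ and $B_y=\mathbf 1[i\in S_y]$. Mark $x$ if some nonempty set $I$ of at most $k$ other indices has $H(B_I\mid X)<|I|(h(p')-r)$.
> 4. Output $n$ unmarked columns, or fail if there are too few.

Algorithm 2 is a simplified form of the test generator in [17]. It uses no mixing.

> **Algorithm 2 (tests).** Input: $k$, $s$, and a mask matrix with minimum column weight $w>0$.
>
> 1. Put $m=\lceil2^{k+1}(\ell/w)^s(k+2)\ln n\rceil$.
> 2. Form $m$ tests independently. Each is the intersection of $s$ masks drawn uniformly with replacement.

Recovery is the same as in [17]: report the compounds that occur in no negative test.

For $x\notin Y$ and $|Y|=k$, the *pattern* of $(x,Y)$ is the random vector $(\mathbf 1[i\in S_y])_{y\in Y}$, where $i$ is uniform in $S_x$. Call $M$ *well separated* if, for every such pair, $s$ independent copies of the pattern have bitwise AND zero with probability at least $2^{-k-1}$. For $n>k$, such a matrix is $(k,s)$-resolving.

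If $M$ is well separated, each test of Algorithm 2 contains $x$ and avoids $Y$ with probability at least $(w/\ell)^s2^{-k-1}$. There are at most $n^{k+1}$ pairs $(x,Y)$. Hence, with probability at least $1-1/n$, every pair has such a test, and recovery is correct for every set of at most $k$ active compounds.

## 4 Theoretical Analysis

We first find a condition under which $s$ copies of a pattern can have AND zero. We then verify it for Algorithm 1, and finally prove the converse. For $0\le\lambda\le1$, put
$$\kappa(\lambda)=\lambda+(1-\lambda)\ln(1-\lambda).$$
This function increases continuously from $0$ to $1$.

**Definition 1.** Let $B$ be a random vector in $\{0,1\}^k$, and let $0<\eta,\epsilon<1$. The *view* $V$ is obtained by keeping each coordinate of $B$ independently with probability $\eta$, and replacing it by $*$ otherwise. Coordinate $t$ is *blocked* if $\Pr(B_t=0\mid V_{<t})<\epsilon$. This event is determined by $V_{<t}=(V_1,\dots,V_{t-1})$.

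**Definition 2.** A triple $(\eta,\epsilon,b)\in(0,1)^3$ is *admissible* for $(k,s)$ if there are an integer $1\le g\le s/2$ and a number $a$ such that
$$(1-\eta\epsilon)^g\le a\le\tfrac12,\qquad k\,s^{2g-1}\,b^{(s-2g+1)\kappa(1-a)}\le\tfrac12 .$$

Reverse convexity estimates like part (a) of the next lemma are known; see, for example, [12]. We include a proof. All probability spaces here are finite.

**Lemma 4.1.** *Let $0<\lambda\le1$.*

*(a) For laws $\rho\ll\mu$, we have $D(\lambda\rho+(1-\lambda)\mu\,\|\,\mu)\ge\kappa(\lambda)D(\rho\|\mu)$.*

*(b) Let $\pi$ be a coupling of $\mu_1,\dots,\mu_s$ such that $\lambda\pi\le\mu_1\otimes\dots\otimes\mu_s$ pointwise. Then every law $\rho\ll\pi$, with marginals $\rho_j$, satisfies*
$$D(\rho\|\pi)\ge\kappa(\lambda)\sum_jD(\rho_j\|\mu_j).$$

**Proof.** (a) Let $\phi(u)=(1+u)\ln(1+u)-u$, so that $D(\rho\|\mu)=\mathbb E_\mu\,\phi(d\rho/d\mu-1)$. For $u\ge-1$, Taylor's formula gives
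$$\phi(\lambda u)=u^2\int_0^1\frac{(\lambda-z)_+}{1-z}\cdot\frac{1-z}{1+zu}\,dz .$$
Both factors in the integrand are nonincreasing in $z$. The first has integral $\kappa(\lambda)$, and $u^2$ times the integral of the second is $\phi(u)$. Chebyshev's integral inequality therefore gives $\phi(\lambda u)\ge\kappa(\lambda)\phi(u)$.

(b) Write $\mu=\bigotimes_j\mu_j$. We have $\mu=\lambda\pi+(1-\lambda)\pi'$ for some coupling $\pi'$ of the $\mu_j$. Put $\tilde\rho=\lambda\rho+(1-\lambda)\pi'$. Joint convexity, followed by superadditivity relative to a product law, gives
$$D(\rho\|\pi)\ge D(\tilde\rho\|\mu)\ge\sum_jD(\lambda\rho_j+(1-\lambda)\mu_j\,\|\,\mu_j).$$
Now apply (a). ∎

The next lemma is the central step. We reveal $s$ copies of a view together, one coordinate at a time. They are correlated enough that one of them shows a zero whenever $2g$ copies are unblocked. The correlation is so weak that it is very unlikely for nearly all copies to be blocked at once.

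**Lemma 4.2.** *Let $(\eta,\epsilon,b)$ be admissible, and suppose that each coordinate of $B$ is blocked with probability at most $b$. Then $s$ independent copies of $B$ have AND zero with probability at least $2^{-k-1}$.*

**Proof.** Let $\nu$ be the law of the view. We construct a joint law $P$ of views $V^1,\dots,V^s$ in $k$ steps.

At step $t$, given the entire past, let $\mu_j$ be the conditional law under $\nu$ of $V_t$ given $V_{<t}=V^j_{<t}$. Put $\mu=\bigotimes_j\mu_j$. If copy $j$ is unblocked at $t$, then $\mu_j(0)\ge\eta\epsilon$.

If fewer than $2g$ copies are unblocked, draw the next $s$ symbols from $\pi=\mu$. Otherwise choose, by a fixed rule, two disjoint groups of $g$ unblocked copies. Let $F_i$ be the event that no copy in group $i$ shows $0$, and put $a_i=\mu(F_i)\le a$. Draw the symbols from the law $\pi$ given by
$$\frac{d\pi}{d\mu}=1-\frac{(\mathbf 1_{F_1}-a_1)(\mathbf 1_{F_2}-a_2)}{(1-a_1)(1-a_2)} .$$
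Since $a\le1/2$, this density lies in $[0,1/(1-a)]$. It vanishes on $F_1\cap F_2$, so some copy shows $0$. Integrating out either group removes the second term, so $\pi$ is a coupling of the $\mu_j$.

It follows that every $V^j$ has law $\nu$, and that
$$P\le(1-a)^{-k}\nu^{\otimes s}\le2^k\nu^{\otimes s}.\tag{4.1}$$

Put $\kappa=\kappa(1-a)$. We claim that every law $Q\ll P$, with marginals $Q^j$, satisfies
$$D(Q\|P)\ge\kappa\sum_jD(Q^j\|\nu).\tag{4.2}$$
Let $\mathcal H_t$ be the history of all copies before step $t$. The chain rule and Lemma 4.1(b) give
$$D(Q\|P)\ge\kappa\sum_j\sum_t\mathbb E_Q\,D\big(Q(V^j_t\in\cdot\mid\mathcal H_t)\,\big\|\,\nu(V_t\in\cdot\mid V_{<t}=V^j_{<t})\big).$$
The second argument depends only on $V^j_{<t}$. By convexity, replacing $\mathcal H_t$ by $V^j_{<t}$ in the first argument cannot increase the expectation. After this replacement, the sum over $t$ is $D(Q^j\|\nu)$. This proves (4.2).

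Fix $t$ and $J\subseteq[s]$, and let $E$ be the event that all copies in $J$ are blocked at $t$. If $P(E)>0$, apply (4.2) to $Q=P(\cdot\mid E)$. The left side is $\ln(1/P(E))$. For $j\in J$, the law $Q^j$ is supported on a set of $\nu$-measure at most $b$, so $D(Q^j\|\nu)\ge\ln(1/b)$. Hence $P(E)\le b^{\kappa|J|}$.

The probability that some step has fewer than $2g$ unblocked copies is thus at most
$$k\binom s{2g-1}b^{(s-2g+1)\kappa}\le\tfrac12 .$$
So, with $P$-probability at least $1/2$, every coordinate shows $0$ in some view. By (4.1), this event has probability at least $2^{-k-1}$ for independent views. A zero in a view is also a zero in the underlying vector. ∎

A bound on the total entropy deficit does not by itself make blocking rare, because the deficit may all fall on the last coordinates. The erasures in the view, together with a suitable order, prevent this.

**Lemma 4.3.** *Let $B\in\{0,1\}^k$ and $X$ be jointly distributed, and let $0<p<1$. Suppose that every $I\subseteq[k]$ satisfies*
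$$\Delta(I):=\mathbb E\,D\big(\mathrm{Law}(B_I\mid X)\,\|\,\mathrm{Ber}(p)^{\otimes I}\big)\le r|I|.$$
*Then the coordinates can be ordered so that, for every $t$,*
$$\mathbb E\,D\big(\mathrm{Law}(B_t\mid X,V_{<t})\,\|\,\mathrm{Ber}(p)\big)\le\frac r{1-\eta}.$$
*Here the erasures in $V$ are independent of $(X,B)$.*

**Proof.** For $t\notin J$, put $\delta(t,J)=\mathbb E\,D(\mathrm{Law}(B_t\mid X,B_J)\|\mathrm{Ber}(p))$. By convexity, this is nondecreasing in $J$. For $J\subseteq I$, the chain rule with $J$ listed first gives
$$\sum_{t\in I\setminus J}\delta(t,J)\le\Delta(I)\le r|I| .$$
Let $J$ contain each element of $I$ independently with probability $\eta$. Taking expectations,
$$(1-\eta)\sum_{t\in I}\mathbb E[\delta(t,J)\mid t\notin J]\le r|I| .$$
So some $t\in I$ has $\mathbb E[\delta(t,J)\mid t\notin J]\le r/(1-\eta)$. This is the required inequality when the coordinates preceding $t$ are those of $I\setminus\{t\}$. Start with $I=[k]$, place such a $t$ last, and repeat on $I\setminus\{t\}$. ∎

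**Theorem 4.1.** *Fix $k$ and $s$, and let $(\eta,\eta/2,b)$ be admissible. Put*
$$R_0=(1-\eta)\,\kappa(1-\eta)\,C(b).$$
*If $p=p^*(b)$ and $0<R<r<R_0$, then Algorithm 1 outputs a well separated matrix with probability tending to one as $n\to\infty$. In particular, $\underline R_s(k)\ge R_0$.*

Under (1.1), we will be able to take $\eta$ small and $b$ close to $k^{-1/s}$.

**Proof** (of Theorem 4.1). Fix $x$ and a set $I$ of $j\le k$ other indices. Counting joint types shows that $I$ marks $x$ with probability at most
$$(\ell+1)^{2^{k+1}}e^{j\ell(h(p')-r)}\binom\ell w^{-j}\le(\ell+1)^{2^{k+1}+k}e^{-jr\ell}.$$
There are at most $(2n)^j\le2^je^{jR\ell}$ such sets, and $R<r$. So $x$ is marked with probability $o(1)$. By Markov's inequality, the algorithm fails with probability $o(1)$.

Now fix a pair $(x,Y)$ in the output. Let $X$ and $B=B_Y$ be as in step 3. The pattern of $(x,Y)$ is $B$ conditioned on $X=1$. Each $B_y$ has law $\mathrm{Ber}(p')$, so with reference density $p'$ we have
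$$\Delta(I)=|I|h(p')-H(B_I\mid X)\le r|I| .$$
Order $Y$ as in Lemma 4.3. Then $\mathcal I(B_t;X,V_{<t})\le r/(1-\eta)$ for every $t$.

Let $\beta$ be the probability that coordinate $t$ of the pattern is blocked, with $\epsilon=\eta/2$. We show that $\beta\le b$, and may assume that $\beta>0$. Let $U$ indicate that $X=1$ and that $V_{<t}$ is a blocking history for the pattern. Then $U$ is a function of $(X,V_{<t})$, and
$$\Pr(U=1)=p'\beta,\qquad\Pr(B_t=0\mid U=1)<\eta/2 .$$

Let $\mu$ be the product of the marginals of $(B_t,U)$. Let $\rho$ be the joint law of the input and output of the Z-channel with parameter $\beta$ and input $\mathrm{Ber}(p')$. It has the same marginals, with $\rho(0,1)=0$ and $D(\rho\|\mu)=C_{p'}(\beta)$.

A law on $\{0,1\}^2$ with given marginals is determined by its mass at $(0,1)$. Hence $(B_t,U)$ has law $\theta\rho+(1-\theta)\mu$, where
$$\theta=1-\frac{\Pr(B_t=0\mid U=1)}{1-p'}\ge1-\eta .$$
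Lemma 4.1(a) and data processing give
$$\kappa(1-\eta)\,C_{p'}(\beta)\le\mathcal I(B_t;U)\le\frac r{1-\eta}.$$
Since $r<R_0$ and $p'\to p^*(b)$, it follows for large $n$ that $C_{p'}(\beta)<C_{p'}(b)$. Thus $\beta\le b$, and Lemma 4.2 applies. ∎

For the converse we need a standard covering construction.

**Lemma 4.4.** *Let $d\ge1$ be an integer and let $0<\alpha<1$. Every set of size $w$ has a family of at most $3d\alpha^{-d}\ln(4d^2/\alpha)$ subsets, each of size at most $\alpha w+2d^2$, such that any $d$ or fewer elements lie in a common member.*

**Proof.** Put $v=2d^2$ and $N=\lceil v/\alpha\rceil\le(v+1)/\alpha$. Split the set into $N$ blocks, possibly empty, of size at most $w/N+1$. A union of $v$ blocks has size at most $\alpha w+v$. A uniform choice of $v$ blocks includes $d$ given blocks with probability at least
$$\Big(\frac{v-d+1}N\Big)^d\ge\alpha^d\Big(1-\frac d{v+1}\Big)^d\ge\frac{\alpha^d}2 .$$
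After $\lceil2d\alpha^{-d}\ln N\rceil$ independent choices, the expected number of uncovered $d$-sets of blocks is less than one. ∎

**Theorem 4.2.** *There is an absolute constant $c$ such that, for all $k\ge1$ and $s\ge2$,*
$$\overline R_s(k)\le\Big(1+\frac c{s^2}\Big)C(\bar\alpha),\qquad\text{where }\ \bar\alpha=\min\left\{1,\Big(\frac{6s^2\ln^2(4s^2k)}k\Big)^{1/(s-1/2)}\right\}.$$
*In particular, $\overline R_s(k)=O_s\big((k^{-1}\ln^2k)^{2/(2s-1)}\big)$ for fixed $s$ as $k\to\infty$.*

**Proof.** The columns of a resolving matrix are distinct, so $n\le2^\ell$. We may therefore assume that $\alpha:=\bar\alpha<1$. Put
$$\Gamma=\ln(4s^2/\alpha),\qquad k_1=3s\Gamma\alpha^{-(s-1)},\qquad k_2=\lceil s\Gamma\alpha^{-1/2}\rceil .$$
Since $\alpha\ge1/k$, we have $k_1k_2\le6s^2\Gamma^2\alpha^{-(s-1/2)}\le k$. Also $\ln k_2\le\Gamma/2+\ln\Gamma\le\Gamma$, so $k_2^{-2}\ln k_2\le\alpha/s^2$.

Let $M$ be $(k,s)$-resolving. Keep at least $n/(\ell+1)$ columns of a common weight $w\ge1$. Put $t_0=\lfloor\alpha w\rfloor$ and $t=\min\{w,t_0+2s^2\}$. For a $t$-set $W\subseteq S_x$, call $(x,W)$ *good* if $S_x$ is not covered by at most $k_2$ other sets $S_y$ that all contain $W$.

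For fixed $W$, the sets $S_x$ with $(x,W)$ good form a $k_2$-cover-free family. By the cover-free bound, there are at most $\exp((c_0\alpha/s^2+o(1))\ell)$ of them.

For fixed $x$, apply Lemma 4.4 to $S_x$ with $d=s-1$, and enlarge the resulting sets to size $t$. This gives at most $k_1$ sets $W$. We claim that one of them is good. Otherwise, choose a cover of $S_x$ for each $W$, using at most $k_1k_2\le k$ compounds in all. Take any nonempty $T\subseteq S_x$ with $|T|\le s$, and any $i\in T$. Some $W$ contains $T\setminus\{i\}$, and some member of its cover contains $i$. That member contains $T$, which contradicts the resolving property.

The claim also holds after any permutation of $S_x$ is applied to the sets $W$. Averaging over permutations shows that at least $\binom wt/k_1$ sets are good for $x$. Counting good pairs in two ways gives
$$\frac n{\ell+1}\le k_1\frac{\binom\ell t}{\binom wt}\exp\big((c_0\alpha/s^2+o(1))\ell\big).$$
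Finally,
$$\frac{\binom\ell t}{\binom wt}\le\ell^{2s^2}\frac{\binom\ell{t_0}}{\binom w{t_0}}\le\ell^{2s^2}(\ell+1)\,e^{\ell C_{w/\ell}(t_0/w)}\le e^{(C(\alpha)+o(1))\ell}.$$
Since $\alpha\le eC(\alpha)$, the theorem holds with $c=ec_0$. ∎

We now combine the two bounds.

**Theorem 4.3.** *Under (1.1),*
$$\underline R_s(k)=(1+o(1))\,C(k^{-1/s})\qquad\text{and}\qquad\overline R_s(k)=(1+o(1))\,C(k^{-1/s}).$$
*If instead $k\to\infty$ and $2\le s\le\gamma\sqrt{\ln k}$ for a constant $\gamma$, then*
$$\overline R_s(k)\le\big(e^{-1/(2\gamma^2)}+o(1)\big)\,C(k^{-1/s}).$$

**Proof.** Write $\alpha=k^{-1/s}$. Assume (1.1), which implies that $\ln k\ln s=o(s^2)$. Fix $0<\eta<1$, and put
$$g=\lceil4\eta^{-2}\ln s\rceil,\qquad a=s^{-2},\qquad\ln\frac1b=\frac{\ln(2k)+2g\ln s}{(s-2g)(1-1/s)} .$$
We have $(1-\eta^2/2)^g\le a$. For large $s$, we also have $2g<s$ and $\kappa(1-a)=1-a\ln(e/a)\ge1-1/s$. Hence $(\eta,\eta/2,b)$ is admissible. Moreover,
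$$\ln\frac1b=\frac{\ln k}s+O_\eta\Big(\frac{\ln k\ln s}{s^2}+\frac{\ln^2s}s\Big)=\ln\frac1\alpha+o(1).\tag{4.3}$$
Theorem 4.1 gives $\underline R_s(k)\ge((1-\eta)\kappa(1-\eta)-o(1))C(\alpha)$. Letting $\eta\to0$ proves the lower bound.

For the upper bounds, put $K=6s^2\ln^2(4s^2k)$, so that $\ln K=O(\ln s+\ln\ln k)$. In Theorem 4.2 we have
$$\ln\frac{\bar\alpha}\alpha\le\frac{2s\ln K-\ln k}{s(2s-1)} .$$
Under (1.1), the right side is at most $o(1)$. This gives $\overline R_s(k)\le(1+o(1))C(\alpha)$.

If $s\le\gamma\sqrt{\ln k}$, then $s\ln K=o(\ln k)$. Thus $\bar\alpha<\alpha$ for large $k$, and so $C(\bar\alpha)\le(\bar\alpha/\alpha)C(\alpha)$. Therefore
$$\frac{\overline R_s(k)}{C(\alpha)}\le\exp\Big(\frac c{s^2}-(1-o(1))\frac{\ln k}{2s^2}\Big)\le e^{-1/(2\gamma^2)}+o(1).\qquad∎$$

## 5 Results for Specific Mask Models

We now apply the same lemmas to two kinds of masks suggested by the experiments in [17]. In this section, "with high probability" refers to $n\to\infty$ with $k$ and $s$ fixed.

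### 5.1 Bernoulli-Based Masks

Here the entries of $M$ are independent with law $\mathrm{Ber}(p)$, and no columns are discarded.

**Theorem 5.1.** *For every $s\ge2$ there is a constant $c_s>0$ such that the following hold for all sufficiently large $k$.*

*(a) If $p=1/(\ln k\ln\ln k)$ and $\ell\ge k^{1/(s-1)}(\ln k)^4\ln n$, then with high probability $M$ is well separated, and hence $(k,s)$-resolving.*

*(b) If $\ell\le c_s(k/\ln^2k)^{1/(s-1)}\ln n$, then for every choice of $p=p(n)$, with high probability $M$ is not $(k,s)$-resolving.*

**Proof.** (a) Put
$$\eta=1-p,\qquad\epsilon=1-2p,\qquad b=e^{-11}k^{-1/(s-1)},\qquad r=p^2b/3 .$$
To check admissibility, take $g=1$ and $a=3p\ge1-\eta\epsilon$. For large $k$ we have $\kappa(1-a)\ge1-4/\ln k\ge1/2$, so
$$ks\,b^{(s-1)\kappa(1-a)}\le s\,e^{4-11(s-1)/2}\le\tfrac12 .$$

By Chernoff's bound, with high probability every column has weight at least $p\ell/2$. Condition on one such column $S_x$, and fix a set $I$ of $j\le k$ other compounds. The rows in $S_x$, restricted to $I$, are independent samples from $\mathrm{Ber}(p)^{\otimes I}$. Their empirical law has divergence greater than $rj$ from this law with probability at most $(\ell+1)^{2^k}e^{-jrp\ell/2}$.

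For large $k$, we have $rp\ell/2\ge4\ln n$. There are at most $n^{j+1}$ choices of $(x,I)$. Hence, with high probability, every pattern satisfies the hypothesis of Lemma 4.3 with $X$ constant.

In the order given by that lemma, the expected divergence at each coordinate is at most $r/p=pb/3$. At a blocked coordinate, the conditional probability of a one exceeds $2p$. The divergence from $\mathrm{Ber}(p)$ is then at least $p\,\phi(1)=p(2\ln2-1)>p/3$. So each coordinate is blocked with probability at most $b$, and Lemma 4.2 applies.

(b) The cases $p\in\{0,1\}$ are trivial. Adding masks preserves the resolving property, so we may take $\ell=\lfloor\Lambda\ln n\rfloor$, where $\Lambda=c_s(k/\ln^2k)^{1/(s-1)}\ge1$. Put
$$z=\ln(1/p),\qquad N=\lceil8s\Lambda pz\rceil\le4s\Lambda,\qquad u=\lceil(\ln N)/p\rceil .$$
If $N=1$, then $u=0$. If $N\ge2$, then $\sqrt p\ge pz>1/(8s\Lambda)$, so $z\le2\ln(8s\Lambda)$ and
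$$N(u+1)\le16s\Lambda z(\ln N+2).$$
In both cases $N^{s-1}(u+1)=O_s(\Lambda^{s-1}\ln^2(2\Lambda))$. This is at most $k$ when $c_s$ is small enough.

Call $z|W|$ the *cost* of a set $W$ of rows. An independent column contains $W$ with probability $e^{-z|W|}$. Suppose that a random set includes rows independently, each with probability at most $p$. Its cost has variance at most $\ell pz^2\le\ell$. With high probability the cost is therefore within $o(\ln n)$ of its mean, uniformly in $p$.

Fix $x$, and split the other compounds into two halves. Split the rows into $N$ nearly equal blocks. For a given $(s-1)$-tuple of blocks, let $W$ be the part of $S_x$ in those blocks. Its expected cost is at most $(\ln n)/8+s$, so with high probability its cost is at most $(\ln n)/4$. With high probability, then, at least $u$ columns in the first half contain $W$. Select the first $u$ of them.

This selection depends only on the rows in the chosen blocks. Let $Z$ be the part of $S_x\setminus W$ that the selected columns leave uncovered. Each remaining row belongs to $Z$ independently with probability $p(1-p)^u\le p/N$. So $Z$ also has cost at most $(\ln n)/4$ with high probability, and then some column in the second half contains $W\cup Z$ with high probability.

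We have found $u+1$ columns that all contain $W$ and together cover $S_x$. Do this for each of the $N^{s-1}$ tuples, whose number is bounded independently of $n$. We obtain at most $k$ columns such that every subset of $S_x$ of size at most $s$ lies in one of them. ∎

### 5.2 Separations with Several Usable Fractions

In the chemistry data of [17], both fractions of each separation may be used. More generally, a *$q$-way separation* is a set of $q$ masks that partition the compounds. Let $L_q(n,k,s)$ be the least number of such separations whose masks are $(k,s)$-resolving.

**Theorem 5.2.** *Fix $q\ge2$. Under (1.1), the lower and upper limits of $L_q(n,k,s)/\log_qn$ as $n\to\infty$ both equal $(1+o(1))k^{1/s}$.*

**Proof.** With $\ell$ separations, each compound is a word in $[q]^\ell$. The resolving property says that, for any word and any $k$ others, there are at most $s$ positions on which the word differs from each of the others.

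For the lower bound, put $\alpha=(3s\ln(4s^2k)/k)^{1/s}=(1+o(1))k^{-1/s}$. If $\alpha\ge1$, use $n\le q^\ell$. Otherwise, Lemma 4.4 with $d=s$ gives at most $k$ sets of positions. Every word is distinguished from all other words by its restriction to one of these sets. Indeed, if each set had another matching word, those words would violate the resolving property. Hence $n\le k\,q^{\alpha\ell+2s^2}$.

For the upper bound, fix $\eta$, and take the admissible triple $(\eta,\eta/2,b)$ from the proof of Theorem 4.3. Put
$$d_\eta=D\big(\mathrm{Ber}(1-\eta/2)\,\|\,\mathrm{Ber}(1/q)\big),\qquad r=(1-\eta)\,b\,d_\eta .$$
Let $0<R<r$ and $\ell=\lceil(\ln n)/R\rceil$, and draw $2n$ independent uniform words. Given $x$, the indicators $\mathbf 1[y_i=x_i]$ are independent with law $\mathrm{Ber}(1/q)$.

Discard $x$ if, for some set $I$ of at most $k$ other words, the empirical law of these indicators has divergence greater than $r|I|$ from $\mathrm{Ber}(1/q)^{\otimes I}$. This happens with probability at most
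$$(\ell+1)^{2^k}\sum_{j=1}^k(2ne^{-r\ell})^j=o(1),$$
so with high probability at least $n$ words survive.

Apply Lemma 4.3, with $X$ constant, to the pattern of a surviving pair $(x,Y)$. The expected divergence at each coordinate is at most $bd_\eta$, and a blocked coordinate has divergence at least $d_\eta$. So each coordinate is blocked with probability at most $b$, and Lemma 4.2 shows that the words are resolving. The result follows from (4.3) on letting $R\to r$, then $k\to\infty$, and then $\eta\to0$, since $d_\eta\to\ln q$. ∎

## 6 Conclusions

For depths satisfying (1.1), the optimal rate of a mask set is asymptotic to the capacity of a Z-channel with parameter $k^{-1/s}$. Random columns of constant weight attain it after expurgation, and mixing is not needed. At fixed depth $s\ge2$, the exponent of $k$ for Bernoulli masks is exactly $1/(s-1)$.

We have not determined the exponent for arbitrary masks at fixed depth. It lies between $2/(2s-1)$ and $1/(s-1)$, and any value below $1/(s-1)$ would mean that designed masks beat Bernoulli masks by a power of $k$. We also do not know whether the factor $\sqrt{\ln\ln k}$ can be removed from (1.1). Finally, our analysis does not determine how large $n$ must be, or how many tests are required, before the limiting rate can be approached.
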